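# Dominant-Strategy Mechanism Designs for Dependent Stochastic Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregator who buys power from renewable generators needs their output distributions, which are private information. The stochastic VCG mechanisms of Tang and Jain elicit these distributions in dominant strategies when outputs are independent. Generators that share the same weather, however, are dependent. In this paper, outputs are coupled by a known copula, and each generator privately knows its marginal distribution and a real-valued cost. We consider individually rational dominant-strategy mechanisms with no transfers to or from losers. For continuous objectives, we give a necessary and sufficient condition for an efficient mechanism to exist, and we construct one whenever the condition holds. All submodular objectives can be implemented exactly when the copula is positively dependent through stochastic ordering, and all objectives exactly when outputs are independent. For unrestricted copulas, with nonnegative costs and a fixed demand, the best deterministic approximation ratio for $N$ generators lies between $N-1$ and $N$. Finally, for positive dependence, monotone submodular objectives, nonnegative costs and finitely many output levels, we give a polynomial-time mechanism that uses only samples of the copula and attains the optimal factor $1-1/e$ on the value term of welfare, up to an arbitrarily small additive error.

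## I. Introduction

The value of a wind farm to an aggregator depends on the rest of the portfolio. Power delivered when the other farms are idle is worth much more than power delivered when demand is already met. The aggregator must therefore consider the joint distribution of the outputs. A standard model for it consists of one marginal forecast per site and a copula describing how the sites move together [3]. The copula reflects geography and can be estimated from public records. The marginals depend on equipment, maintenance and local forecasts, which the owners know best.

Tang and Jain [1], [2] introduced *stochastic resource auctions* to elicit such forecasts. Their main theorem says that, for a general objective, a stochastic VCG (SVCG) mechanism selects the best generator and makes truthful bidding a dominant strategy. They give a shortfall penalty (SSP) version, and extend SVCG to several winners and to bundles (BSVCG). Their outputs are independent. The assumption matters as soon as winners interact in the objective, because each winner's payment is obtained by averaging the objective over the reported distributions of the others.

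This raises two questions. *For which dependence structures does the theorem survive? How much welfare is lost when it does not?*

### Literature Survey

Porter et al. [4] gave efficient dominant-strategy mechanisms for agents with private costs and independent failure probabilities. For tasks linked by precedence constraints, they proved an impossibility result and turned to ex post equilibrium, in which truthful bidding is optimal only if the others are truthful. Equilibrium implementation with payments based on realized values is also the approach of Mezzetti [5], of Ieong et al. [6], and of the recent electricity market of Singhal et al. [7]. Those models let agents report realized types, whereas outputs here are metered.

The closest dominant-strategy result is due to Cai, Mahdian, Mehta and Waggoner [8]; see also [9]. With finitely many states, and payments contingent on a bidder's own state, they show that a welfare function of the reported distributions is implementable if and only if it is convex in each distribution separately. We borrow their architecture, which combines VCG payments with a proper scoring rule [11], and their convexity argument for necessity. Their criterion takes the welfare function as given. Our first task is to determine which copulas and objectives produce a convex one. Cowgill [10] shows, for one agent and a binary state, that nonconvex rules become implementable if a rejected agent can be scored and paid.

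Several tools are classical. Our price schedule is a potential of the kind used in implementation theory [12] and one-dimensional optimal transport [19]. The dependence notions are those of [13]. For two variables, their relation to concavity of the copula is well known [14]. Our algorithm uses the distorted greedy rule of Harshaw et al. [15], which Deng et al. [16] turned into a truthful procurement auction when only costs are private.

In this paper, the copula is public, marginals and costs are private, participation is voluntary, and losers neither pay nor are paid. We prove the following.

1. An efficient dominant-strategy mechanism exists if a condition we call *alignment* holds. For continuous objectives and real-valued costs, alignment is also necessary, even if payments may depend on all outputs (Theorem 1). For bounded objectives, the SVCG mechanisms of [1] are special cases.
2. We identify exactly the copulas that permit all submodular objectives, all supermodular objectives, or all objectives. For Gaussian copulas, alignment is a sign condition on pairs of generators (Theorem 2).
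3. For unrestricted copulas, a fixed demand and nonnegative costs, no deterministic dominant-strategy mechanism has a worst-case ratio better than $N-1$. Contracting with at most one generator already gives $N$ (Theorem 3).
4. Under positive dependence, for monotone submodular objectives, nonnegative costs and finitely many output levels, a polynomial-time mechanism matches the guarantee of [15], [16] up to an arbitrarily small additive error, although the distributions are now private (Theorem 4).

The proofs are collected in the Appendix.

## II. Auctions for Dependent Stochastic Resources: Problem Statement

There are $N$ generators, or players. Player $i$ has a private type $\theta_i=(c_i,F_i)$. Here $F_i$ is an arbitrary cumulative distribution function (CDF) on $[0,1]$, and $c_i\in\mathbb R$ is the cost of being contracted. A negative cost represents a subsidy. The model of [1] has $c_i=0$.

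Let $U=(U_1,\dots,U_N)$ be a random vector with uniform marginals on $(0,1)$. Its law $C$, the *copula*, is public, but $U$ itself is not observed. The output of player $i$ is
$$X_i=Q_{F_i}(U_i),\qquad Q_F(u):=\min\{x\in[0,1]:F(x)\ge u\}.$$
By Sklar's theorem [14], every joint distribution of outputs has such a representation.

The auctioneer selects a set $S$ of winners from a family $\mathcal Z$ of feasible sets. We assume that no player belongs to all feasible sets. Each $S\in\mathcal Z$ has a bounded Borel *objective* $h_S:[0,1]^S\to\mathbb R$. The *welfare* of $S$ is $W_S(F)-c(S)$, where
$$W_S(F):=\mathbb E\,[h_S(X_S)],\qquad c(S):=\sum_{i\in S}c_i .$$
We call $(C,\mathcal Z,(h_S))$ a *market*.

**Definition 1.** A *mechanism* maps bids $\hat\theta=(\hat c_i,\hat F_i)_i$ to a set $S\in\mathcal Z$ and to net payments $t_i(\hat\theta,X)$ that are bounded Borel functions of $X$. Player $i$'s payoff is $t_i-c_i\mathbf 1\{i\in S\}$. The mechanism is *efficient* if $S$ always maximizes the reported welfare.

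**Definition 2.** A mechanism is *admissible* if it has the following properties.

1. *Incentive compatibility.* For every $i$, all true types $\theta$ and all bids $\hat\theta_{-i}$, the bid $\theta_i$ maximizes player $i$'s expected payoff.
2. *Individual rationality.* This maximal expected payoff is nonnegative.
3. *No transfers for losers.* $t_i=0$ whenever $i\notin S$.

Expectations are taken under the true types. These requirements also appear in [4], and the SVCG mechanisms satisfy them in the model of [1].

A *cross difference* of $h$ in coordinates $i\ne j$ is a number
$$\Delta_{ij}h=h(y_i,y_j,z)-h(x_i,y_j,z)-h(y_i,x_j,z)+h(x_i,x_j,z),$$
where $x_i<y_i$, $x_j<y_j$, and $z$ fixes the remaining coordinates. The function $h$ is *submodular* if all its cross differences are nonpositive, so that outputs are substitutes. It is *supermodular* if they are all nonnegative, so that outputs are complements.

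## III. The Basic Mechanism for Dependent Resources

### A. Aligned Markets

Let $C_i(\cdot\mid u)$ be a regular conditional law of $U_{-i}$ given $U_i=u$. For $S\in\mathcal Z$, $i\in S$ and distributions $F_{-i}$, define the *kernel*
$$k(x,u):=\int h_S\big(x,(Q_{F_j}(v_j))_{j\in S\setminus i}\big)\,C_i(\mathrm dv\mid u),$$
where $x$ occupies coordinate $i$. Conditioning on $U_i$ gives
$$W_S(G,F_{-i})=\int_0^1k(Q_G(u),u)\,\mathrm du\quad\text{for every CDF }G.\tag{1}$$

**Definition 3.** A market is *aligned* if, for all $S\in\mathcal Z$, $i\in S$ and $F_{-i}$, there is a set $D\subseteq(0,1)$ of measure one such that
$$u\mapsto k(y,u)-k(x,u)\ \text{ is nonincreasing on }D,\quad\text{for all }x<y.\tag{2}$$

In words, a given increment of a player's output is worth less, on average, when conditions at that player's site are better.

When (2) holds, we arrange for it to hold on all of $[0,1]$. For $u\notin D$, redefine $k(x,u)$ as the monotone limit of $k(x,u')-k(0,u')$ as $u'\to u$ within $D$. The limit is taken from the right if $u<1$ and from the left if $u=1$. This preserves (1), boundedness, and measurability in $x$.

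### B. The Copula Stochastic VCG (CSVCG) Mechanism

For a kernel satisfying (2) and a CDF $F$, define the *price schedule*
$$J_F(x):=\inf_{0=x_0<\dots<x_n=x}\ \sum_{l=1}^n\big[k(x_l,F(x_{l-1}))-k(x_{l-1},F(x_{l-1}))\big],\tag{3}$$
with $J_F(0)=0$, and the *score*
$$s_F(x):=J_F(x)-\int J_F\,\mathrm dF+W_S(F,F_{-i}).\tag{4}$$

Formula (3) is simpler in the smooth case. Suppose $k(y,u)-k(x,u)=\int_x^y m(z,u)\,\mathrm dz$, where $m$ is bounded, and is continuous and nonincreasing in $u$. Dominated convergence then gives
$$J_F(x)=\int_0^x m(z,F(z))\,\mathrm dz.$$
Each unit is paid its expected marginal value under the conditions in which, according to the bid, it would be the last unit produced.

The CSVCG mechanism selects
$$S\in\arg\max_{T\in\mathcal Z}\ \big[W_T(\hat F)-\hat c(T)\big].\tag{5}$$
Let $R_{-i}$ be the same maximum restricted to sets that omit $i$. Before the realization, winner $i$ pays $\hat c(S\setminus i)+R_{-i}$. Afterwards, the winner receives $s_{\hat F_i}(X_i)$, computed from the kernel of $(S,i,\hat F_{-i})$. Thus
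$$t_i=s_{\hat F_i}(X_i)-\hat c(S\setminus i)-R_{-i}\quad(i\in S),\qquad t_i=0\quad(i\notin S).\tag{6}$$

**Theorem 1.** *(i) In every aligned market, the CSVCG mechanism (3)–(6) is efficient and admissible.*

*(ii) If the objectives are continuous and some mechanism is efficient and admissible, then the market is aligned.*

**Remarks.** 1. The differences in (2) do not depend on $u$ if outputs are independent, if there is one winner, or if $h_S$ is additive. In these cases the score is a translate of $h_S$ averaged over the other winners. With zero costs, (6) reduces to the BSVCG, generalized SVCG and $M$-SVCG payments of [1], respectively.

2. Part (ii) allows payments to depend on every output, but (6) uses only the player's own. Access to the other meters therefore does not enlarge the class of continuous markets that can be implemented.

3. If costs are known to be zero, paying nothing is trivially incentive compatible. Failure of alignment is then an obstruction to giving winners a positive payoff. The precise statement follows the proof of Theorem 1.

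### C. Which Dependence Structures Are Allowed

Following [13], $C$ is *positively dependent through stochastic ordering* (PDS) if, for each $i$, there is a set of $u$ of measure one on which $\int g\,\mathrm dC_i(\cdot\mid u)$ is nondecreasing for all bounded nondecreasing Borel $g$. It is *negatively dependent through stochastic ordering* (NDS) if these integrals are nonincreasing instead.

Say that $C$ *supports* a class of objectives if an efficient admissible mechanism exists for every $\mathcal Z$ and every choice of the $h_S$ from that class.

**Theorem 2.** *(i) $C$ supports the submodular objectives if and only if it is PDS.*

*(ii) $C$ supports the supermodular objectives if and only if it is NDS.*

*(iii) $C$ supports all objectives if and only if $U_1,\dots,U_N$ are independent.*

*(iv) If $C$ is Gaussian with correlation matrix $(\rho_{ij})$, a market is aligned if and only if*
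$$\rho_{ij}\,\Delta_{ij}h_S\le0\tag{7}$$
*for all $S\in\mathcal Z$, all distinct $i,j\in S$, and all cross differences.*

*In (i)–(iii), necessity already holds for smooth nondecreasing objectives.*

**Example 1.** An aggregator with demand $d$ has the submodular objective $h_S(x)=\min\{\sum_{j\in S}x_j,\,d\}$. Let $C$ be a nonsingular Gaussian copula with nonnegative correlations. Then CSVCG is efficient and admissible. Its marginal price for player $i$ at output level $z$ is
$$\mathbb P\Big(z+\sum_{j\in S\setminus i}Q_{\hat F_j}(U_j)<d\ \Big|\ U_i=\hat F_i(z)\Big),$$
understood as a limit when $\hat F_i(z)\in\{0,1\}$. This is a conditional probability of shortage. The BSVCG formula uses the unconditional one.

**Example 2.** The route objective $\min\{x_1,x_2\}$ of [1] has a strictly positive cross difference. Under a Gaussian copula with $\rho_{12}>0$, no efficient admissible mechanism exists, however small the correlation is.

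## IV. Properties and Generalizations of the Basic Mechanism

### A. The Shortfall Penalty Form

Suppose that costs are known to be zero. Multiplying $t_i$ by a number $\lambda_i>0$ that depends only on $\hat\theta_{-i}$ preserves admissibility. The result can be settled as an advance $\lambda_i[s_{\hat F_i}(1)-R_{-i}]$ followed by a penalty $\lambda_i[s_{\hat F_i}(1)-s_{\hat F_i}(X_i)]$. With one winner and $\lambda_i=h(1)/(h(1)-R_{-i})$, this is the generalized SSP mechanism of [1], wherever the latter is defined.

**Remarks.** The restriction on $\lambda_i$ matters. The bundled SSP mechanism stated in [1] lets the multiplier depend on the other winners, whom a bidder can influence, and it is not incentive compatible in general.

To see this, take $h=\min$ on two links. Let the first link have sure outputs $0.6$ and $0.4$. Let the second have a sure output $0.5$ and a Bernoulli$(0.9)$ output. The player with output $0.6$ earns $1.8\,(0.54-0.4)=0.252$ by bidding truthfully. By bidding the sure output $0.5$, that player changes partners, owes no penalty, and earns $0.5$.

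### B. Withholding, Undesired Equilibria and Revenue

**Proposition 1.** *Consider CSVCG in an aligned market.*

*(i) Suppose the objectives are nondecreasing and a winner may deliver any amount in $[0,X_i]$ at the same cost. Truthful bidding with full delivery remains a dominant strategy.*

*(ii) Suppose player $i$ wins with a bid $\hat F_i\ne F_i$, and the differences (2) of the kernel used in the payment are strictly decreasing. Then the player earns strictly less in expectation than by bidding truthfully.*

*(iii) Suppose $\mathcal Z$ is closed under subsets and $h_S(x_S)=h(x_S,0)$, where $h$ is submodular and $h(0)=0$. Under truthful bidding, expected total payments are at most $W_S(F)$.*

The strictness hypothesis in (ii) holds if $C$ is Gaussian with all correlations in $(0,1)$, $h_S$ is a strictly concave function of total output, and another winner bids a nondegenerate distribution. Dependence then gives a winner a strict incentive to report the entire distribution under an announced objective. In [1], uniqueness of the truthful report is obtained by concealing the objective.

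### C. Extension to Paid Losers

Markets that are not aligned can sometimes be implemented by metering and subsidizing the losers. The device is a convex payoff floor, as in [10].

**Proposition 2.** *Let $C$ be any Gaussian copula, and let each $h_S$ be twice continuously differentiable on $[0,1]^S$. If losers may be metered and given transfers, there is an efficient, incentive compatible and individually rational mechanism.*

Thus the third requirement of Definition 2 cannot be dropped from Theorem 1(ii).

## V. Auctions under Arbitrary Dependence

We now ask how well an admissible mechanism can do without alignment. In this section $N\ge2$, costs are nonnegative, all sets are feasible, and
$$h_S(x)=\min\Big\{\sum_{j\in S}x_j,\,1\Big\}.$$
A mechanism has *ratio* $r$ if its welfare is at least $1/r$ times the optimum at every type profile. For a lottery over mechanisms, drawn independently of the bids, we use expected welfare.

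**Theorem 3.** *(i) For every copula, some admissible mechanism has ratio $N$.*

*(ii) For every $\varepsilon>0$, there is a copula for which no admissible mechanism has ratio below $N-1-\varepsilon$, and no lottery over admissible mechanisms has ratio below $N/4-\varepsilon$. This holds with binary outputs and three possible types.*

**Remarks.** The lower bound makes no computational assumption. The same objective has ratio $1$ under every PDS copula. It also has ratio $1$ under every copula in ex post equilibrium: as in [4], [5], pay each winner $h_S(X_S)-\hat c(S\setminus i)-R_{-i}$. The linear loss is therefore caused by requiring dominant strategies without positive dependence.

## VI. A Polynomial-Time Mechanism

Problem (5) is NP-hard in general, and the auctioneer may know $C$ only through samples. We address both difficulties in the following setting.

- All outputs, true or reported, lie in a grid $0=a_0<\dots<a_m=1$.
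- Costs are nonnegative, and the feasible sets are those of size at most $M$, where $1\le M\le N$.
- We have $h_S(x_S)=h(x_S,0)$, where $h:[0,1]^N\to[0,1]$ is nondecreasing and submodular, and $h(0)=0$.
- The auctioneer can evaluate $h$ and draw samples from $C$ that are independent of one another and of $X$.

**Theorem 4.** *In this setting, for every $\varepsilon\in(0,1)$, there is a mechanism using $\mathrm{poly}(N,m,1/\varepsilon)$ samples, evaluations and arithmetic operations, with the following properties.*

*(i) It is admissible for every realization of the samples, whatever the copula.*

*(ii) If $C$ is PDS, then at each type profile, with probability at least $1-\varepsilon$, its winners $S$ satisfy*
$$W_S(F)-c(S)\ \ge\ \max_{T\in\mathcal Z}\big[(1-1/e)\,W_T(F)-c(T)\big]-\varepsilon .$$

**Remarks.** Sampling error affects welfare but not incentives. The factor $1-1/e$ cannot be increased unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if incentives are ignored. Indeed, it is NP-hard to approximate maximum coverage within any larger constant [17]. That problem is the case of zero costs and sure outputs $1$, with $h(x)$ the average over elements $e$ of $\max\{x_i: i\text{ covers }e\}$.

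## VII. Conclusion

We have determined how far the independence assumption in stochastic VCG auctions can be relaxed when the copula is public and losers receive no transfers. Substitutes can be procured efficiently under PDS copulas, and complements under NDS copulas. Only independence permits every objective. For unrestricted copulas, the worst-case guarantee of deterministic mechanisms is essentially that of a single-winner auction.

Two problems remain open. One is to find the smallest subsidy to losers that restores efficiency in a general market. The other is to treat generators who also hold private information about the copula.

## Appendix

### Proof of Theorem 1 and Discussion

Fix $S$, $i$ and $F_{-i}$, and write $W(G)=W_S(G,F_{-i})$.

**Lemma 1.** *Suppose (2) holds on $[0,1]$. Then $s_F$ is bounded and Borel, and*
$$\int s_F\,\mathrm dG\le W(G)$$
*for all CDFs $F$ and $G$, with equality if $G=F$. If the differences in (2) are strictly decreasing, the inequality is strict whenever $G\ne F$.*

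*Proof.* Write $\kappa(a,b;u)=k(b,u)-k(a,u)$. For $a<b$, let $I(a,b)$ be the infimum in (3) taken over partitions of $[a,b]$.

Every left endpoint $z$ of such a partition has $F(a)\le F(z)\le F(b-)$. By (2) and telescoping,
$$\kappa(a,b;F(b-))\le I(a,b)\le\kappa(a,b;F(a)).\tag{8}$$
Also by (2), inserting a point into a partition cannot increase the sum. Hence $I$ is additive over adjacent intervals, and $I(a,b)=J_F(b)-J_F(a)$.

By (8), $J_F$ is bounded. Moreover $I(a,b)\le\kappa(a,b;0)$, so $J_F-k(\cdot,0)$ is nonincreasing. Therefore $J_F$ is Borel.

Fix $u\in(0,1)$ and let $y=Q_F(u)$, so that $F(y-)\le u\le F(y)$. If $x>y$, then (8) and (2) give $I(y,x)\le\kappa(y,x;u)$. If $x<y$, they give $I(x,y)\ge\kappa(x,y;u)$. In either case,
$$J_F(x)-J_F(Q_F(u))\le k(x,u)-k(Q_F(u),u).\tag{9}$$
Put $x=Q_G(u)$ and integrate over $u$. By (1),
$$\int J_F\,\mathrm dG-\int J_F\,\mathrm dF\le W(G)-W(F).$$
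This is the claimed inequality. Equality for $G=F$ follows from (4).

For strictness, let $u$ be a continuity point of $Q_F$, which excludes only countably many values. Then $F(z)>u$ for $z>y$, and $F(z)<u$ for $z<y$. Given $x\ne y$, split the interval between them at an interior point $z$. If $x>y$, then
$$I(z,x)\le\kappa(z,x;F(z))<\kappa(z,x;u).$$
If $x<y$, then
$$I(x,z)\ge\kappa(x,z;F(z-))>\kappa(x,z;u).$$
The other subinterval satisfies the weak bound above, so (9) is strict. When $G\ne F$, we have $Q_G\ne Q_F$ on a set of positive measure, and the integrated inequality is strict. ∎

**Lemma 2.** *Fix an admissible mechanism, a player $i$ and the other bids. Let $G_0,G_1$ have finite support, and let $t\in[0,1]$. If the bids $(c^0,G_0)$ and $(c^1,G_1)$ lose while $(c,(1-t)G_0+tG_1)$ wins, then*
$$c\le(1-t)c^0+tc^1.$$

*Proof.* Let the true outputs of all other players be zero. Their bids stay fixed. The payment for the winning bid is then a function $\pi(X_i)$.

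Each losing type earns zero and could submit the winning bid. Incentive compatibility gives $\int\pi\,\mathrm dG_0\le c^0$ and $\int\pi\,\mathrm dG_1\le c^1$. Individual rationality of the winning type now yields
$$c\le(1-t)\int\pi\,\mathrm dG_0+t\int\pi\,\mathrm dG_1\le(1-t)c^0+tc^1.\qquad∎$$

*Proof of Theorem 1(i).* Efficiency is (5). Fix $\theta_i$ and $\hat\theta_{-i}$, and let $R$ be the maximal welfare at the profile $(\theta_i,\hat\theta_{-i})$. Then $R\ge R_{-i}$, and neither number depends on player $i$'s bid.

A losing bid earns zero. Suppose a bid wins and the selected set is $S$. The payment (6) depends on $X$ only through $X_i$, whose law is $F_i$ regardless of the other true types. By Lemma 1, the expected payoff is at most
$$W_S(F_i,\hat F_{-i})-c_i-\hat c(S\setminus i)-R_{-i}\ \le\ R-R_{-i}.\tag{10}$$
If the truthful bid wins, both bounds are attained. If it loses, then $R=R_{-i}$. In both cases it earns $R-R_{-i}\ge0$, and no bid earns more. ∎

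*Proof of Theorem 1(ii).* Fix $S\ni i$ and $F_{-i}$. Choose $B>2\max_T\sup|h_T|$. Let each $j\ne i$ bid $F_j$, with cost $-B$ if $j\in S$ and cost $B$ otherwise.

Among feasible sets containing $i$, the set $S$ is now uniquely optimal, whatever player $i$ bids. Put $r=\hat c(S\setminus i)+R_{-i}$. By efficiency, a bid $(c,G)$ wins if $c<W(G)-r$ and loses if $c>W(G)-r$.

Fix $x<y$, and let $H_p$ put mass $p$ at $x$ and mass $1-p$ at $y$. By (1),
$$\varphi(p):=W(H_p)=\int_0^pk(x,u)\,\mathrm du+\int_p^1k(y,u)\,\mathrm du.$$
Let $p=(1-t)p_0+tp_1$ and $\delta>0$. Apply Lemma 2 to the losing bids $(\varphi(p_l)-r+\delta,H_{p_l})$, $l=0,1$, and the winning bid $(\varphi(p)-r-\delta,H_p)$. Letting $\delta\downarrow0$ shows that $\varphi$ is convex.

Since $\varphi'(p)=k(x,p)-k(y,p)$ almost everywhere, the difference in (2) is nonincreasing on a set of measure one. Intersect these sets over all rational pairs $x<y$. The function $k(\cdot,u)$ is continuous, so (2) holds on the intersection for every pair. ∎

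*Discussion: zero costs.* Suppose $h_S$ is continuous and (2) fails for some $i$ and $F_{-i}$. By the last paragraph, one of the functions $\varphi$ is not convex. Thus $\varphi(p)>(1-t)\varphi(p_0)+t\varphi(p_1)$ for some $p=(1-t)p_0+tp_1$.

Subtract from $h_S$ a linear term $\alpha x_i$, chosen to make $\varphi(p_0)=\varphi(p_1)$. Let $\mathcal Z=\{\emptyset,S\}$, with $h_\emptyset$ strictly between this common value and $\varphi(p)$. With all costs zero, $H_{p_0}$ and $H_{p_1}$ lose, while $H_p$ wins strictly.

The proof of Lemma 2 shows that this winner's expected payoff is zero in every efficient admissible mechanism when the others' true outputs are zero. In an aligned market, by contrast, CSVCG gives every strict winner the positive expected payoff $R-R_{-i}$, whatever the others' true types.

### Proof of Theorem 2

*(i)* If $h_S$ is submodular and $x<y$, then $h_S(y,\cdot)-h_S(x,\cdot)$ is nonincreasing. It remains so after composition with the nondecreasing functions $Q_{F_j}$. Hence PDS implies (2), and Theorem 1(i) applies.

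Conversely, fix $i$ and a smooth nondecreasing function $g$ on $[0,1]^{N-1}$. Let $S=\{1,\dots,N\}$, $\mathcal Z=\{\emptyset,S\}$, and
$$h_S(x)=K'\sum_jx_j-x_i\,g(x_{-i})-K\sum_{\substack{j<l\\ j,l\ne i}}x_jx_l.\tag{11}$$
The mixed partial derivatives are $-\partial_jg$ for a pair $(i,j)$, and $-x_i\partial_j\partial_lg-K$ for any other pair $(j,l)$. For large $K$, the function is submodular. For large $K'$, it is also nondecreasing.

If $C$ supports this objective, the market is aligned by Theorem 1(ii). Take every $F_j$, $j\ne i$, to be uniform. Then
$$k(1,u)-k(0,u)=K'-\int g\,\mathrm dC_i(\cdot\mid u),$$
so the integral is nondecreasing on a set of measure one.

Bernstein polynomials preserve monotonicity, and the space of continuous functions on a cube is separable. Hence some countable family of such $g$ is uniformly dense among the continuous nondecreasing functions. Intersecting the corresponding sets gives a single set of measure one that works for every continuous nondecreasing $g$. Bounded continuous nondecreasing functions determine the usual multivariate stochastic order [18, Section 3.3]. Therefore $C$ is PDS.

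*(ii)* For supermodular $h_S$, the function $h_S(y,\cdot)-h_S(x,\cdot)$ is nondecreasing, so NDS implies (2). For the converse, reverse the signs of the last two terms of (11) and repeat the argument.

*(iii)* Under independence, $k$ does not depend on $u$, so every market is aligned. Conversely, a copula supporting all objectives is both PDS and NDS. By antisymmetry of the stochastic order, $C_i(\cdot\mid u)$ is constant almost everywhere. Thus $U_i$ is independent of $U_{-i}$ for every $i$, which is mutual independence.

*(iv)* Write $U_j=\Phi(Z_j)$, where $Z$ is Gaussian with standard normal marginals and $\Phi$ is the standard normal CDF. The residuals $\xi_j=Z_j-\rho_{ij}Z_i$ are jointly independent of $Z_i$. Conditional on $U_i=\Phi(z)$, we may therefore write the other outputs as
$$X_j(z)=Q_{F_j}\big(\Phi(\rho_{ij}z+\xi_j)\big).\tag{12}$$
For fixed $\xi$, this is nondecreasing in $z$ if $\rho_{ij}>0$, nonincreasing if $\rho_{ij}<0$, and constant if $\rho_{ij}=0$.

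Under (7), the function $h_S(y,\cdot)-h_S(x,\cdot)$ is nonincreasing in coordinates of the first kind and nondecreasing in those of the second kind. Its value along (12) is thus nonincreasing in $z$. Taking expectations proves (2). For player $i$, this argument uses (7) only for pairs containing $i$.

Conversely, fix a cross difference $\Delta_{ij}h_S$. Let $F_j$ put mass $1/2$ at each of its two values $x_j<y_j$. Let the remaining distributions be point masses at the fixed coordinates. Then
$$k(y_i,u)-k(x_i,u)=\text{constant}+\Delta_{ij}h_S\cdot\mathbb P(U_j>1/2\mid U_i=u).$$
If $\rho_{ij}\ne0$, this probability is monotone in the direction given by the sign of $\rho_{ij}$, and it is not almost everywhere constant. Hence (2) forces (7). ∎

### Proof of Proposition 1

*(i)* Every summand in (3) is nonnegative, so $I(a,b)\ge0$ and the score is nondecreasing. After any bid, withholding cannot increase the payment. The other players' deliveries do not enter (6). The claim follows from Theorem 1(i).

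*(ii)* By the strict part of Lemma 1, the expected payoff is strictly below the left side of (10). The truthful payoff equals the right side.

We also verify the example given after the proposition. Let $z<z'$ in (12). Every other output weakly increases. If $F_j$ is nondegenerate, then $Q_{F_j}\circ\Phi$ is monotone and nonconstant. Since $\xi_j$ has a positive density on $\mathbb R$, we have $X_j(z')>X_j(z)$ with positive probability. A strictly concave function has strictly decreasing increments, so the differences in (2) are strictly decreasing.

*(iii)* The set $S\setminus i$ is feasible, so $R_{-i}\ge W_{S\setminus i}-c(S\setminus i)$. The expected payment to winner $i$ is therefore
$$W_S-c(S\setminus i)-R_{-i}\le W_S-W_{S\setminus i}.$$
For each $x$, the set function $T\mapsto h(x_T,0)$ is submodular, and so is its expectation $T\mapsto W_T$. Hence $\sum_{i\in S}(W_S-W_{S\setminus i})\le W_S-W_\emptyset=W_S$. ∎

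### Proof of Proposition 2

Let $\Lambda$ bound the absolute values of all mixed second derivatives of the objectives. Define
$$g_i(x)=\Lambda N-\Lambda x_i\sum_{j\ne i}\operatorname{sgn}(\rho_{ij})\,x_j\ \ge\ 0.$$
For every $S\in\mathcal Z$, whether or not it contains $i$, regard $h_S+g_i$ as a function on $[0,1]^N$. It satisfies (7) for all pairs containing $i$. By the proof of Theorem 2(iv), its kernel for player $i$ satisfies (2).

Select $S$ by (5). Pay every player $i$ the amount $s_{\hat F_i}(X_i)-\hat c(S\setminus i)-R_{-i}$, with the score now built from $h_S+g_i$. Let $\Gamma_i\ge0$ be the expectation of $g_i$ under the marginals $(F_i,\hat F_{-i})$. It does not depend on player $i$'s bid. As in (10), every bid earns at most $R-R_{-i}+\Gamma_i$, and the truthful bid attains this nonnegative amount. ∎

### Proof of Theorem 3

*(i)* Run CSVCG on the sets of size at most one. This market is aligned for every copula. Its welfare is $V=\max\{0,\max_i(W_{\{i\}}-c_i)\}$. Every set $T$ has welfare at most $\sum_{i\in T}(W_{\{i\}}-c_i)\le NV$.

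*(ii)* Fix $\delta\in(0,1)$, and put $L=2N+1+1/\delta$ and $a=1/N$. For $\beta\in(0,a)$, let
$$b=a+(N-1)\beta,\qquad t=a/b,\qquad\eta=\beta/L.$$
Since $t\to1$ as $\beta\to0$, we may choose $\beta$ so that
$$t(1+\delta)-(1-t)L>1.\tag{13}$$

*The copula.* Take the unit interval as the probability space. Partition it into intervals $A_1,\dots,A_N$ of length $a$, and choose subintervals $E_j\subset A_j$ of length $\beta$. The set $B_i=A_i\cup\bigcup_jE_j$ has measure $b$. By rearranging intervals, define a uniform variable $U_i$ such that, up to null sets,
$$\{U_i>1-a\}=A_i,\qquad\{U_i>1-b\}=B_i.$$
Let $C$ be the law of $U$.

*The types.* We use the following three types, all with positive cost.

| Type | Distribution | Output is 1 on | Cost |
|---|---|---|---|
| idle | Bernoulli$(0)$ | $\emptyset$ | $L\eta$ |
| narrow | Bernoulli$(a)$ | $A_i$ | $a-\eta$ |
| wide | Bernoulli$(b)$ | $B_i$ | $b-(1+\delta)\eta$ |

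The narrow distribution is the mixture of the idle and wide distributions with weights $1-t$ and $t$. By (13), the same mixture of their costs is
$$a+\eta\big[(1-t)L-t(1+\delta)\big]<a-\eta.$$
Lemma 2 therefore implies, for any fixed bids of the others,
$$\mathbf 1\{i\text{ wins as narrow}\}\le\mathbf 1\{i\text{ wins as idle}\}+\mathbf 1\{i\text{ wins as wide}\}.\tag{14}$$

*The welfare.* Suppose a set $S$ contains $n_0$ idle, $n_1$ narrow and $n_2$ wide players. Its welfare is
$$\sum_{j\in S}(\mathbb E X_j-c_j)-\mathbb E\Big(\sum_{j\in S}X_j-1\Big)^+.$$
If $S$ contains a wide player $i$, then for every other non-idle $j\in S$, both $i$ and $j$ produce on $E_j$. These events are disjoint and have probability $\beta=L\eta$. Hence
$$\frac{\text{welfare}}{\eta}\le n_1+(1+\delta)n_2-Ln_0-L(n_1+n_2-1)\mathbf 1\{n_2\ge1\}.\tag{15}$$
A set consisting only of narrow players has welfare exactly $n_1\eta$.

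*Deterministic mechanisms.* When all players are narrow, the optimum is positive. A mechanism with a finite ratio must therefore select some player $i$. By (14), we can change $i$ to idle or wide so that $i$ still wins.

At the new profile, the optimum is at least $(N-1)\eta$. By (15), the mechanism's welfare is negative unless $i$ is wide and is the only winner. In that case it is $(1+\delta)\eta$. The ratio is therefore at least $(N-1)/(1+\delta)$.

*Lotteries.* Draw the types independently. Give idle probability $\delta$, and give narrow and wide probability $q=(1-\delta)/2$ each. Fix an admissible mechanism, and let $n_0,n_1,n_2$ count its winners. Averaging (14) over the other types and summing over $i$ gives
$$\mathbb En_1\le\mathbb En_2+\frac q\delta\,\mathbb En_0.$$
We have $L\ge q/\delta$ and $L\ge2+\delta$. Thus (15) yields
$$\frac{\mathbb E[\text{welfare}]}{\eta}\le\mathbb E\big[(2+\delta)n_2-L(n_2-1)^+\big]\le2+\delta.$$
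The same bound holds for every lottery over admissible mechanisms. Selecting all narrow players gives expected welfare $qN\eta$. The ratio of any lottery is therefore at least $N(1-\delta)/(4+2\delta)$.

Taking $\delta$ small proves both bounds. ∎

### Proof of Theorem 4

Put $n=\lceil4Mm/\varepsilon\rceil$. Draw
$$K=\big\lceil n^4\ln(2^{N+1}Nmn/\varepsilon)\big\rceil$$
samples $U^1,\dots,U^K$ from $C$. Divide $(0,1]$ into the bins $I_l=((l-1)/n,\,l/n]$.

*Estimated marginal values.* Fix a player $i$, a set $T\not\ni i$, and $g\in\{1,\dots,m\}$. For $v\in(0,1)^N$, let $\delta_g(v)\in[0,1]$ be the increase in $h$ when coordinate $i$ moves from $a_{g-1}$ to $a_g$. Here each coordinate $j\in T$ is held at $Q_{\hat F_j}(v_j)$, and the others are held at zero. Define
$$e_g(l)=\frac nK\sum_{\nu=1}^K\delta_g(U^\nu)\,\mathbf 1\{U_i^\nu\in I_l\},\qquad\tilde\mu_g(u)=\min_{l'\le l}e_g(l')\quad(u\in I_l),$$
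and $\tilde\mu_g(0)=e_g(1)$. For every sample, $\tilde\mu_g$ is nonincreasing and does not depend on player $i$'s bid. Set
$$\tilde V_i(F\mid T)=\sum_{g=1}^m\int_{F(a_{g-1})}^1\tilde\mu_g(u)\,\mathrm du,$$
$$\tilde s_{F,T}(x)=\tilde V_i(F\mid T)+\sum_{g=1}^m\tilde\mu_g(F(a_{g-1}))\big[\mathbf 1\{x\ge a_g\}-1+F(a_{g-1})\big].$$
Monotonicity gives $\int_p^{p'}\tilde\mu_g\ge(p'-p)\,\tilde\mu_g(p')$ for all $p,p'\in[0,1]$, in either order. Consequently,
$$\int\tilde s_{F,T}\,\mathrm dG\le\tilde V_i(G\mid T),\quad\text{with equality if }G=F.\tag{16}$$

*Allocation.* We apply the distorted greedy rule of [15] to these estimates. Let $w_r=(1-1/M)^{M-r}$, with $w_M=1$, and let $S_0=\emptyset$. In round $r=1,\dots,M$, give each $j\notin S_{r-1}$ the priority
$$w_r\tilde V_j(\hat F_j\mid S_{r-1})-\hat c_j.$$
Add a player of highest priority if that priority is positive, breaking ties by index. The winners are $S=S_M$.

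*Payments and proof of (i).* Run the same rule without player $i$, using the same samples and the same $M$. Let $T_{r-1}$ be the set selected before round $r$. Let $b_r$ be the larger of zero and the highest priority in that round. Define
$$\tau_i(F)=\max_{1\le r\le M}\big[w_r\tilde V_i(F\mid T_{r-1})-b_r\big].$$
The runs with and without $i$ agree until $i$ is added. Hence $i$ wins if $\hat c_i<\tau_i(\hat F_i)$ and loses if $\hat c_i>\tau_i(\hat F_i)$.

For a winner, choose a round $r$ attaining $\tau_i(\hat F_i)$ and pay
$$w_r\,\tilde s_{\hat F_i,T_{r-1}}(X_i)-b_r.$$
Losers receive nothing. By (16), every winning bid has expected payment at most $\tau_i(F_i)$, and a truthful winning bid attains this amount. Truthful bidding thus earns $(\tau_i(F_i)-c_i)^+$, which no bid exceeds. This proves (i).

At most $N+1$ runs are needed, and estimates are computed only for the sets that occur in them. The total work is polynomial.

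*Accuracy of the estimates.* Suppose $C$ is PDS and bids are truthful. Let $\mu_g(u)=\mathbb E[\delta_g(U)\mid U_i=u]$. Since $X_i\ge a_g$ exactly when $U_i>F_i(a_{g-1})$,
$$V_i(T):=W_{T\cup i}-W_T=\sum_{g=1}^m\int_{F_i(a_{g-1})}^1\mu_g(u)\,\mathrm du.$$
By submodularity and PDS, $\mu_g$ is nonincreasing almost everywhere. Its bin averages $\bar\mu_g(l)$ are therefore nonincreasing.

Each $e_g(l)$ is an average of $K$ independent variables in $[0,n]$ with mean $\bar\mu_g(l)$. Hoeffding's inequality gives
$$\mathbb P\big(|e_g(l)-\bar\mu_g(l)|>1/n\big)\le2\exp(-2K/n^4).$$
There are at most $N2^Nmn$ choices of $(i,T,g,l)$. With probability at least $1-\varepsilon$, all these errors are at most $1/n$. We work on this event.

Because the bin averages are nonincreasing, taking running minima preserves the error bound. Replacing $\mu_g$ by its bin averages changes an integral over $[p,1]$ by at most $1/n$, since only one bin is cut. Thus, for all $i$ and $T$,
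$$|\tilde V_i(F_i\mid T)-V_i(T)|\le\gamma:=2m/n.$$

*Proof of (ii).* We follow the potential argument of [15], keeping track of the error. Fix a feasible $T$. Let $P_r=w_rV_j(S_{r-1})-c_j$ if player $j$ is added in round $r$, and let $P_r=0$ if nobody is added. Then
$$
\begin{aligned}
P_r+2\gamma&\ge\max\Big\{0,\ \max_{j\notin S_{r-1}}\big[w_rV_j(S_{r-1})-c_j\big]\Big\}\\
&\ge\frac1M\sum_{j\in T\setminus S_{r-1}}\big[w_rV_j(S_{r-1})-c_j\big]\\
&\ge\frac1M\big[w_r(W_T-W_{S_{r-1}})-c(T)\big].
\end{aligned}
$$
The second line uses $|T|\le M$. The third uses submodularity, monotonicity and nonnegative costs.

Let $\Psi_r=w_rW_{S_r}-c(S_r)$, so that $\Psi_0=0$ and $\Psi_M=W_S-c(S)$. Since $w_r-w_{r-1}=w_r/M$,
$$\Psi_r-\Psi_{r-1}=P_r+\frac{w_r}{M}W_{S_{r-1}}\ge\frac{w_rW_T-c(T)}{M}-2\gamma.$$
Now sum over $r$. We have $\frac1M\sum_{r=1}^Mw_r=1-(1-1/M)^M\ge1-1/e$ and $2M\gamma\le\varepsilon$, which proves (ii). ∎
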